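# Partitioning Positive Facts among Clashing Clause Heads in Quasi-Polynomial Time with Head Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An inference machine that obtains clause heads as least generalizations must first divide its positive facts into classes whose generalizations are not too general. We solve this problem for programs whose heads pairwise clash, that is, carry different symbols at some common position. The language must contain a constant and a function symbol of positive arity. The machine may test a class for being too general, and may ask whether a ground atom matches some head. For $n$ facts and $k$ clauses, where $m\ge k$ bounds the sizes of facts, heads and the language, a randomized algorithm finds $Q\log 2n$ admissible classes in time nearly $Qn$, with $Q=2^{O(\log^3k\,\log^4m)}$. Heads may repeat variables without restriction. Consequently, unit-clause programs with pairwise clashing heads over any such finite language are PAC learnable with membership queries in quasi-polynomial time, with unit clauses as hypotheses. In the same oracle model, $Q$ cannot be made polynomial.

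## 1. Introduction

Model inference, introduced by Shapiro [13], seeks a logic program from facts about its least Herbrand model. Ishizaka [9] proposed to compute the heads of the clauses from positive facts by Plotkin's least generalization [12], and to enumerate only the bodies. Generalizing facts that belong to different clauses usually gives an atom that is too general, so the facts must be partitioned first. Ishizaka's system searches the exponentially many partitions, and his first open problem asks to reduce this search.

Later work has avoided the search under one of two restrictions. The first is a fixed number $k$ of clauses. Minimal multiple generalizations [4] yield the heads of certain two-clause programs [10], and unions of a constant number of tree patterns are learnable on-line [8]. The second is a large language. Arimura, Ishizaka and Shinohara [3] learn $k$ unit clauses in polynomial time from equivalence and membership queries when there are more than $k$ function symbols. In such a language, an atom whose instances are covered by the heads is covered by a single head. This fails when the language is fixed and $k$ grows.

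For a fixed language the problem contains the learning of DNF formulas, where the best general bound is exponential in a power of the size [11] and membership queries do not help under cryptographic assumptions [2]. Some condition on the heads is therefore to be expected. Disjoint DNF formulas can be learned as multiplicity automata [5], and DNF formulas with terms of equal length can be learned in quasi-polynomial time [1]. Neither method handles repeated variables, which are the reason for taking least generalizations. Already $p(X_1,\dots,X_r,X_1,\dots,X_r)$ needs $2^r$ DNF terms, and $2^r$ states when read from left to right.

In this paper we assume that the heads pairwise clash, as the heads of "append" and "reverse" do. We show that the partition problem can then be solved in time nearly linear in the number of facts and quasi-polynomial in the other parameters, over any finite language with a constant and a function symbol of positive arity. Besides the test for too general classes, the algorithm uses *head queries*, which ask whether a ground atom is an instance of some head. For unit clauses these are ordinary membership queries. For recursive programs they are an additional resource, and the bodies are then unrestricted. To our knowledge, even for unit clauses of this kind, earlier bounds are exponential in $k$ or in a power of the size.

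Three ingredients are borrowed. The counting in Lemma 10 follows the idea of Ehrenfeucht and Haussler [7] that a short term forces a frequent variable. Testing a candidate by random instances, as in Lemma 7, has a propositional precedent in [1]. The sampling arguments are those of Occam's razor [6]. The treatment of repeated variables in Section 4, and its use in the doubling process of Section 5, are the main new steps.

## 2. Heads and Queries

Let $L$ be a finite first order language with a constant $a$ and a function symbol $g$ of positive arity. We write $g[t]$ for $g(t,a,\dots,a)$ and $g^j[t]$ for the $j$-fold iterate. Constants count as function symbols, and $\log$ has base 2.

A *word* is a term or an atom. Its *size* is the number of occurrences of symbols and variables in it. A *position* is a finite sequence of pairs (symbol, argument number). Every word has the empty position, and $\phi(t_1,\dots,t_r)$ has the position $(\phi,i)u$ iff $t_i$ has $u$. Thus a position records the symbols along its path. We write $W|u$ for the subword at $u$, and say that $W$ *carries* at $u$ the leading symbol of $W|u$. As in [9], $W\le W'$ means that $W'$ is an instance of $W$.

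A non-empty finite set $T$ of atoms with one predicate symbol has a least generalization $lg(T)$ [12]. It keeps the initial part common to all members. It has a variable at each position that all members have and at which they do not all begin alike. Two such positions $u,v$ receive the same variable iff $y|u=y|v$ for all $y\in T$.

**Definition 1:** Two atoms *clash* iff they carry different non-variable symbols at a common position. A program is *separated* iff the heads of any two of its clauses clash.

Throughout, $P$ is an unknown separated program with at most $k$ clauses, $k\ge2$, and $M$ is its least Herbrand model. "Head" means a head of $P$, and "fact" means an element of $M$. Every fact is an instance of exactly one head. The number $m\ge\max(k,3)$ bounds the sizes of the heads and of the given facts, the number of symbols of $L$, and their arities. The machine knows $k$ and $m$.

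**Definition 2:** A *head query* asks whether a given ground atom is an instance of some head. A *test* is an oracle that accepts or rejects non-empty finite sets of facts, and accepts $T$ whenever $H\le lg(T)$ for some head $H$. Accepted sets are called *admissible*.

The condition "$lg(T)$ is not too general" of [9] is a test whenever $P$ is among the candidate programs. We assume nothing about which other sets a test accepts.

Call an atom *deep* iff all its variables occur at positions of length at least $m$. Positions of heads are shorter than $m$. Hence, for a deep atom $A$ and a head $H$, we have $H\le A$ iff they do not clash and $A|q=A|q'$ whenever $H$ has the same variable at $q$ and $q'$. Moreover, at most one head fails to clash with $A$.

**Lemma 3:** One head query, of polynomial size, decides whether a deep atom $A$ is an instance of some head.

**Proof:** Let $D$ exceed the height of $A$, and let $\gamma$ replace the $i$th variable by $g^{iD}[a]$, for $i\ge1$. If $t$ is a non-variable subterm of $A$, then the height of $t\gamma$ is not a positive multiple of $D$. So $t\gamma$ differs from the image of every variable, and by induction $\gamma$ is injective on subterms of $A$. Also $\gamma$ changes no symbol at a position shorter than $m$. Hence $H\le A$ iff $H\le A\gamma$ for every head $H$. ■

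## 3. An Outline of the Method

Two examples show what has to be overcome. Let the function symbols be $a$ and a unary $g$.

First take the heads $p(a,Y)$ and $p(g(X),a)$. The facts $p(a,a)$ and $p(g(a),a)$ generalize to $p(X,a)$. Every ground instance of this atom matches a head, although the two facts belong to different heads. So a merger of groups of facts can pass every head query and still cross a boundary. What remains true is that the merged atom becomes an instance of one head after $O(\log k)$ of its variables are bound. We perform these bindings on the facts themselves and continue merging. Since groups double at each step, few bindings accumulate.

This plan needs many groups that require the same bindings. Now $p(a,\dots,a)$ and $p(g(a),\dots,g(a))$ generalize to $p(X,\dots,X)$. Accidental repetitions of this kind let one binding affect an arbitrary set of positions, so that every group may require different bindings. Yet we cannot discard all repetitions, since a head such as $ap([X|Y],Z,[X|U])$ needs some of them. Section 4 selects a large set of facts throughout which the needed repetitions hold, and keeps only the repetitions common to this set.

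Section 5 carries out the doubling. Section 6 shows that it produces an atom that matches many facts and clashes with a noticeable fraction of the remaining heads. Repeating this isolates one head.

## 4. Repeated Variables

All atoms in this section and the next have one predicate symbol.

**Definition 4:** Let $V$ be a finite set of ground atoms. Positions $u,v$ are *$V$-equivalent* iff every $y\in V$ has both or neither, and $y|u=y|v$ when it has both. For non-empty $T\subseteq V$, the atom $lg_V(T)$ is obtained from $lg(T)$ by renaming occurrences of variables so that two of them are equal iff their positions are $V$-equivalent.

We have $lg_V(T)\le lg(T)$. The occurrences of a variable of $lg_V(T)$ form a whole $V$-equivalence class. If $u,v$ are $V$-equivalent, so are $uw,vw$.

Fix a ground atom $z$, and call the positions of its constants *leaves*. A *marking* $\mu$ assigns to each leaf a label or the blank $\bot$. Let $A(\mu)$ be obtained from $z$ by replacing each leaf $u$ with $\mu(u)\ne\bot$ by $g^m[X_{\mu(u)}]$, where distinct labels give distinct variables. We say that $H$ *accepts* $\mu$ iff $H\le A(\mu)$. By Lemma 3, one query decides whether some head accepts $\mu$.

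**Lemma 5:** Suppose that $H$ accepts $\mu$ and $\nu$. Let $\lambda$ be a marking such that $\lambda(u)$ depends only on the pair $(\mu(u),\nu(u))$, is blank if both components are blank, and is not blank if neither is. Then $H$ accepts $\lambda$.

**Proof:** Give $A(\mu)$ and $A(\nu)$ disjoint variables, and let $G$ be their least generalization. Then $H\le G$. The atom $G$ differs from $z$ only at leaves. It has a variable where exactly one marking is blank, and a term $g^m[X]$ where neither is. Two leaves share a variable only if $A(\mu)$ has equal terms at them and so does $A(\nu)$. In that case $A(\lambda)$ has equal terms there too. Hence $G\le A(\lambda)$. ■

Each ground atom $y$ defines a marking $\mu_y$. If $y$ has the leaf $u$ and $y|u=z|u$, put $\mu_y(u)=\bot$. Otherwise $u=rw$ for a unique position $r$ at which $y$ and $z$ carry different symbols, and we put $\mu_y(u)=(w,\,y|r)$.

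For a set $T$, let $\mu_T(u)$ be the tuple $(\mu_y(u))_{y\in T}$, where a tuple of blanks counts as blank. Let $\mu\wedge y$ be blank where $\mu$ is blank, and equal to $(\mu(u),\mu_y(u))$ elsewhere. We say that $y$ *respects* $\mu$ iff some head accepts $\mu\wedge y$. Since $A(\mu\wedge y)\le A(\mu)$, this head is the one that accepts $\mu$.

> **Input:** A ground atom $z$ and non-empty finite sets $T_1,\dots,T_s$ of ground atoms.
>
> **Output:** Disjoint subsets of $\{1,\dots,s\}$, called *clusters*.
>
> **Algorithm:** Write $T_I=\bigcup_{i\in I}T_i$ and $\mu_I=\mu_{T_I}$. Let $R(I)$ be the set of atoms in $T_1\cup\dots\cup T_s$ that respect $\mu_I$.
>
> 1. Form a cluster $\{i\}$ for each $i$ such that some head accepts $\mu_{\{i\}}$.
> 2. *While* there are distinct clusters $I,J$ such that some head accepts $\mu_{I\cup J}$ and $R(I\cup J)\subseteq R(I)\cap R(J)$, replace them by $I\cup J$.
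>
> **Algorithm 1**

**Theorem 6:** Algorithm 1 runs in polynomial time and returns at most $k$ clusters. Suppose that $H\le z$ for a head $H$, and call $i$ *pure* iff $H\le lg(T_i)$. Then every pure index lies in a cluster. If pure indices $i,j$ lie in the same cluster $I$ and $V=T_I$, then $H\le lg_V(T_i\cup T_j)$.

**Proof:** The time bound is clear. Suppose that one head $H'$ accepts both $\mu_I$ and $\mu_J$. By Lemma 5 it accepts $\mu_{I\cup J}$. If $y\in R(I\cup J)$, apply Lemma 5 to $\mu_I$ and $\mu_{I\cup J}\wedge y$, with $\lambda=\mu_I\wedge y$. This gives $y\in R(I)$, and similarly $y\in R(J)$. So $I$ and $J$ can be merged, and at most $k$ clusters remain.

Let $i$ be pure. At a variable position $r$ of $lg(T_i\cup\{z\})$, the term $A(\mu_{T_i})|r$ is determined by $z|r$ and $(y|r)_{y\in T_i}$. No leaf outside these subterms is marked. Hence $H\le lg(T_i\cup\{z\})\le A(\mu_{T_i})$, and $i$ lies in a cluster $I$.

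For $y\in V=T_I$, the marking $\mu_I\wedge y$ is a relabelling of $\mu_I$. Together with the merging rule this gives

$$V\subseteq R(I)\subseteq R(\{i\})\qquad(i\in I).\tag{1}$$

Now let $i,j\in I$ be pure and $T=T_i\cup T_j$. We know that $H\le lg(T)$. Let $q,q'$ be positions of one variable in $H$, and let $qw$ be a variable position of $lg(T)$. It suffices to show that $qw$ and $q'w$ are $V$-equivalent.

The members of $T$ disagree at $qw$, and $z$ has the position $q$. So some $x\in T$ carries a symbol different from that of $z$ at a position $r=qw_0$, where $w_0$ is a prefix of $w$. Say $x\in T_i$. Since $x$ and $z$ are instances of $H$, they also disagree at $r'=q'w_0$, and $z|r=z|r'$. Thus $\mu_{T_i}$ marks $rv$ and $r'v$ for every leaf $v$ of $z|r$.

Let $y\in V$. By (1), $H$ accepts $\mu_{T_i}\wedge y$, so the corresponding atom has equal subterms at $q$ and $q'$. Therefore

$$\mu_y(rv)=\mu_y(r'v)\quad\text{for every leaf } v \text{ of } z|r.\tag{2}$$

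The atom $y$ lacks the position $r$ iff $\mu_y(rv)$ is a pair whose first component is longer than $v$. By (2), $y$ has both or neither of $r,r'$. If it has $r$, then $y|r$ is recovered from $z|r$ and the labels $\mu_y(rv)$, which record each place of disagreement and the subterm of $y$ there. So (2) gives $y|r=y|r'$. Hence $r,r'$ are $V$-equivalent, and so are $qw,q'w$. ■

## 5. Doubling Groups of Facts

A *trial* of an atom $A$ replaces each variable $X$, independently and with equal probability, by $a$ or by $g^m[X]$. The result is deep. The trial *succeeds* iff the result is an instance of a head. If $H\le A$ for some head, every trial succeeds. The next lemma is an approximate converse. Put

$$d=\lfloor\log 2k\rfloor,\qquad K=4k^2(2m+1)^d .$$

We say that $H$ *touches* a variable of $A$ iff $H$ carries a function symbol at some position of that variable.

**Lemma 7:** Suppose that a trial of $A$ succeeds with probability at least $3/4$. Then $H\le A\sigma$ for some head $H$ and some substitution $\sigma$ that binds at most $d$ variables, all touched by $H$, to terms in $\{a,\ g^m[a]\}$.

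**Proof:** Let $F_H$ be the event that the result does not clash with $H$, and let $C_H\subseteq F_H$ be the event that it is an instance of $H$. The events $F_H$ are disjoint. If $F_H$ is non-empty, it prescribes one value for each touched variable and leaves the other variables free. Let $A_H$ be $A$ with the prescribed values substituted. Call $H$ *good* iff $F_H$ is non-empty and $H\le A_H$.

Suppose that $F_H$ is non-empty and $H$ is not good. Then $A_H|q\ne A_H|q'$ for two positions of one variable of $H$. Descend to corresponding subterms $t,t'$ that begin differently. If neither is an untouched variable, they stay different in every result. If $t$ is an untouched variable $X$, they stay different when $X$ becomes $g^m[X]$, since in the image of $t'$ the variable $X$ is absent or lies deeper than $m$. In either case $\Pr(C_H)\le\Pr(F_H\setminus C_H)$.

A trial fails on each $F_H\setminus C_H$. So the heads that are not good contribute at most $1/4$ to the probability of success. Some good head therefore has $\Pr(F_H)\ge1/(2k)$, and touches at most $d$ variables. Replacing the touched variables that remain in $A_H$ by $a$ gives $A\sigma$. ■

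We work with a sequence of $N\ge K$ facts. Repeated entries count as different members.

**Definition 8:** A *stage of level $l$* consists of disjoint *groups* of $2^l$ members each, and at most $dl$ *blocks*. A block is a non-empty set $B$ of positions with a value $t_B\in\{a,g^m[a]\}$. We require the following.

(1) The blocks are disjoint, and none of their positions is a proper prefix of another.

(2) Every member of a group has all positions of each block $B$, and has equal subterms at them.

(3) For each block $B$, every group has two members that carry different symbols at the positions of $B$.

For a member $y$, let $y^*$ result from writing $t_B$ at all positions of every block $B$. For a group $T$, put $T^*=\{y^*\mid y\in T\}$. The group is *pure for $H$* iff $H\le lg(T^*)$. The stage is *$b$-rich* iff at least $b$ groups are pure for one and the same head.

All random choices below are uniform. A run is abandoned if it must choose from an empty set or generalize an empty set.

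> **Input:** A stage of level $l$.
>
> **Output:** A stage of level $l+1$.
>
> **Algorithm:**
>
> 1. Choose a member $y$ of a group. Run Algorithm 1 on $z=y^*$ and the sets $T^*$. Choose a cluster, and let $V$ be the union of its sets.
> 2. For each two groups $T,T'$ in the cluster, make $\lceil8\log N\rceil$ trials of the atom $lg_V(T^*\cup T'^*)$. Form a maximal matching among the pairs whose trials all succeed.
> 3. Choose a matched pair, a set of at most $d$ variables of its atom, and a value in $\{a,g^m[a]\}$ for each. Add their sets of occurrences, with these values, as new blocks.
> 4. The new groups are the unions of those matched pairs in whose atom every new block is the set of occurrences of a variable.
>
> **Algorithm 2**

**Lemma 9:** The output of Algorithm 2 is a stage. If the input is $b$-rich and $b\ge2k$, the output is $(b/K)$-rich with probability at least $N^{-3}$.

**Proof:** All atoms $y^*$ agree along the path to an old block position and everywhere at or below it. Hence a variable position $u$ of an atom in step 2 is incomparable with the old block positions, and $y^*|u=y|u$ for the members of that pair. Conditions (1)–(3) for the new blocks now follow from Definition 4. For the old blocks they are inherited. We also see that each atom in step 2 has at most $m$ variables.

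Let $b$ groups be pure for $H$. With probability at least $1/N$, step 1 chooses a member of one of them. By Theorem 6, with probability at least $1/k$ it then chooses a cluster containing at least $b/k$ of them. By the same theorem, any two of these pass all trials. At most one of them stays unmatched, so the matching has at least $(b/k-1)/2\ge b/(4k)$ pairs.

An atom whose trials succeed with probability below $3/4$ passes step 2 with probability at most $N^{-3}$. So with probability at least $1/2$, Lemma 7 applies to all matched pairs. It assigns to each a head and a substitution.

Each variable bound by this substitution occupies the $V$-equivalence class of a position of that head. Since $V$ is the same for all pairs, there are at most $k(2m+1)^d$ possibilities for the head, the classes and their values. At least $b/K$ matched pairs therefore share one possibility, say with head $H'$. Step 3 selects these classes and values with probability at least $1/(N(2m+1)^d)$. All these pairs then survive step 4 and become pure for $H'$.

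The product of the four probabilities is at least $N^{-3}$, because $2k(2m+1)^d\le K\le N$. ■

The head $H'$ may differ from $H$, and need not match any of the original facts. The next section uses only that it clashes with all other heads.

## 6. Partitioning the Known Facts

For an atom $A$, let $\kappa(A)$ be the number of heads that do not clash with $A$. A head that clashes with $A$ clashes with all its instances. If $S$ is a set of facts and $\kappa(lg(S))=1$, then all its members are instances of one head, and $S$ is admissible. Put

$$h=\lceil\log 2m^2\rceil,\qquad N=km2^hK^h .$$

> **Input:** A non-empty set $S$ of facts with one predicate symbol.
>
> **Output:** A subset $S'$ of $S$.
>
> **Algorithm:**
>
> 1. Draw $N$ members of $S$ independently. Form the stage with singleton groups and no blocks.
> 2. Apply Algorithm 2 $h$ times.
> 3. Choose one item from the list of all groups and all pairs (block, function symbol). For a group, let $F$ be that group. For a pair $(B,\phi)$, let $F$ consist of all members of groups that carry $\phi$ at $B$.
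> 4. Output $S'=\{y\in S\mid lg(F)\le y\}$.
>
> **Algorithm 3**

Here $F$ consists of the original facts, without the values of the blocks.

**Lemma 10:** Let $\kappa=\kappa(lg(S))\ge2$. With probability at least $N^{-3h-2}$,

$$|S'|\ge|S|/N\qquad\text{and}\qquad\kappa(lg(S'))\le\Bigl(1-\frac1{8dh}\Bigr)\kappa .$$

**Proof:** Up to renaming there are at most $(2m+1)^m\le2^{m^2}$ atoms of size at most $m$. An atom matching fewer than $|S|/N$ members of $S$ matches $2^h$ or more of the draws with probability at most $1/(2^h)!\le2^{-2m^2}$. So with probability at least $1/2$, every atom of size at most $m$ that matches $2^h$ draws matches at least $|S|/N$ members of $S$. Assume this.

The initial stage is $(N/k)$-rich. By Lemma 9, with probability at least $N^{-3h}$ the last stage is $m2^h$-rich. Assume this too.

We have $F\subseteq S'$ and hence $lg(S')=lg(F)$. Step 3 has at most $N+dhm\le N^2/2$ choices. It is therefore enough to find one choice for which $F$ has at least $2^h$ members and $\kappa(lg(F))$ satisfies the required bound.

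Take a group $T$ that is pure for a head $H$. If $\kappa(lg(T))\le\kappa/2$, choose $F=T$. Otherwise $\kappa(lg(T))\ge2$, and at least $\kappa/4$ heads $H'\ne H$ do not clash with $lg(T)$.

Each such $H'$ clashes with $H$ at some position $u$. If $u$ did not extend a block position, every member of $T$ would carry at $u$ the symbol of $H$, and $H'$ would clash with $lg(T)$. Hence $H'$ carries a function symbol at some block position. There are at most $dh$ blocks, so one block $B$ serves for at least $\kappa/(4dh)$ heads. For each of these heads fix a symbol $\psi(H')$ that it carries at a position of $B$.

There are at least $m2^h$ groups and at most $m$ symbols. So some symbol $\phi$ is carried at $B$ by at least $2^h$ members. By Definition 8(3), every group has a member carrying another symbol there. So some $\phi'\ne\phi$ is also carried at $B$ by at least $2^h$ members.

One of $\phi,\phi'$ differs from $\psi(H')$ for at least $\kappa/(8dh)$ of the heads. Choose this symbol and the block $B$. Then $lg(F)$ carries it at every position of $B$, and so clashes with all these heads. None of them clashes with $lg(S)$, because $lg(S)\le lg(T)$. Since $lg(S)\le lg(F)$, the bound follows. ■

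We can now state the main result.

**Theorem 11:** There is a bound $Q=2^{O(\log^3k\,\log^4m)}$ and a randomized algorithm with the following property. Let $L$ contain a constant and a function symbol of positive arity, and let $P$ be a separated program, with $k$ and $m$ as in Section 2. Given $n$ facts, head queries, any test and $0<\delta\le1/2$, the algorithm partitions the facts into admissible classes. With probability at least $1-\delta$, it produces at most $Q\log2n$ classes, makes at most $Q\log^2(2n/\delta)$ queries and tests, and runs in time $Qn\log^{O(1)}(2n/\delta)$.

**Proof:** Treat each predicate symbol separately, and let $S$ be the set of its facts not yet assigned to a class. Put $R=\lceil8dh\ln k\rceil$.

An *attempt* applies Algorithm 3 $R$ times in succession, giving $S=S_0\supseteq S_1\supseteq\dots\supseteq S_R$. Every set obtained is submitted to the test, even if the attempt is later abandoned. By Lemma 10, with probability at least $N^{-(3h+2)R}$ some $S_i$ has $\kappa(lg(S_i))=1$ and $|S_i|\ge|S|/N^R$. This set is accepted.

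Make $\lceil N^{(3h+2)R}\ln(n/\delta)\rceil$ attempts. Take the largest accepted set as a new class, or a single fact if no set was accepted. Remove the class from $S$ and repeat. Singletons are admissible, so the result is always a partition into admissible classes.

There are at most $n$ repetitions. Each removes at least $|S|/N^R$ facts, except with probability $\delta/n$. Thus, with probability at least $1-\delta$, every predicate symbol needs at most $N^R\ln n+1$ repetitions.

One run of Algorithm 3 takes time polynomial in $N$, together with one pass over $S$. Finally,

$$\log N=O(\log k\log^2m),\qquad h=O(\log m),\qquad R=O(\log^2k\log m).$$

Hence $N^{O(hR)}=2^{O(\log^3k\log^4m)}$, which gives the stated bounds. ■

We recall three notions from [9]. A clause enumerator $CE$ assigns to each atom $A$ a set $CE(A)$ of clauses with head $A$. It is *sufficient* iff $CE(A)\theta\subseteq CE(A\theta)$ for substitutions $\theta$ on the variables of $A$. A clause *covers* a fact iff that fact is the head of a ground instance whose body lies in $M$.

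**Corollary 12:** Under the assumptions of Theorem 11, let $CE$ be a sufficient enumerator that produces the clauses of $P$. Suppose that an oracle, given a set $T$ of facts, returns a clause in $CE(lg(T))$ that is true in $M$ and covers $T$, or reports that none exists. Then, with head queries and within the bounds of Theorem 11, one finds at most $Q\log2n$ true clauses that together cover the given facts.

**Proof:** We check that the oracle is a test. Let $H\le lg(T)$, where $H$ is the head of $C\in P$, and give $lg(T)$ fresh variables. Write $lg(T)=H\theta$. Then $C\theta$ is true in $M$ and belongs to $CE(lg(T))$. Each fact in $T$ is covered by some clause of $P$, and separation forces this clause to be $C$. The covering instance is an instance of $C\theta$, since its head is an instance of $H\theta$. ■

For unit clauses, examples and membership queries supply both oracles.

**Corollary 13:** Let $L$ contain a constant and a function symbol of positive arity. Separated programs of at most $k$ unit clauses are PAC learnable with membership queries, under every distribution on ground atoms of size at most $m$, in time

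$$2^{O(\log^3k\log^4m)}\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$

Here $m$ is as in Section 2, and the hypotheses are sets of unit clauses.

**Proof:** Head queries are now membership queries. Draw $n$ examples, and apply Theorem 11 with failure probability $\delta/2$ to the positive ones. Let the test accept $T$ iff $lg(T)$ matches no negative example.

The least generalizations of the classes form a consistent program of at most $Q\log2n$ atoms, each of size at most $m$. There are at most $2^{2m^2Q\log2n}$ such programs. A program with error above $\varepsilon$ is consistent with probability at most $e^{-\varepsilon n}$. So it suffices that $\varepsilon n\ge2m^2Q\log2n+\ln(2/\delta)$, which holds for some $n$ within the stated bound. ■

The dependence on $m$ in Theorem 11 cannot be made polynomial.

**Theorem 14:** Consider any algorithm that, given head queries and an arbitrary test, finds an admissible partition for every separated program with probability at least $1/2$. On instances with $k\le m$ and $n\le2^m$, the worst-case number of its tests and classes together is $m^{\Omega(\log m)}$.

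**Proof:** Take the function symbols $a$ and a unary $g$, and a predicate $p$ of arity $r$. Put $m=2r+1$ and $j=\lfloor\log r\rfloor$. Choose a random set $J$ of $j$ argument places. Let $P$ consist of the $2^j$ unit clauses with $a$ or $g(X_i)$ at each place $i\in J$, and $X_i$ at each other place $i$. This program is separated, and every head query is answered "yes".

The given facts are the $2^r$ atoms whose arguments are $a$ or $g(a)$. For a set $T$ of them, let $c(T)$ be the set of places on which its members agree. The test accepts $T$ iff $J\subseteq c(T)$ or $|c(T)|\ge\sqrt r$.

Suppose that the algorithm uses at most $q<2^{\sqrt r}$ tests and classes. A set with $|c(T)|\ge\sqrt r$ has at most $2^{r-\sqrt r}$ members. So some class must have $|c(T)|<\sqrt r$ and $J\subseteq c(T)$.

Run the algorithm with the test that accepts only when $|c(T)|\ge\sqrt r$, and stop it after $q$ sets. This run is independent of $J$. Each of its sets with $|c(T)|<\sqrt r$ satisfies $J\subseteq c(T)$ with probability at most $r^{-j/2}$. If none does, the real run is identical and fails. Hence $q\ge r^{j/2}/2$. In all cases $q\ge\min(2^{\sqrt r},r^{j/2}/2)=m^{\Omega(\log m)}$. ■

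## 7. Concluding Remarks

For separated programs and with head queries, we have replaced the exponential search over partitions by a procedure that is nearly linear in the number of facts. Its cost in the other parameters is quasi-polynomial, and Theorem 14 shows that growth of this kind is unavoidable for arbitrary tests. The following problems remain.

**(1) Wider classes of heads.** Heads such as $p(X,X)$ and $p(a,g(Y))$ have no common instance but do not clash. Lemmas 7 and 10 use clashes and do not cover them. Languages with constants only are also not covered, because markings need a function symbol of positive arity.

**(2) Recursive programs.** Corollary 12 finds true clauses that cover the given facts. It does not assert that these clauses derive the facts, which requires a termination argument. We also do not know when head queries can be replaced by membership queries to $M$.

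**(3) The exact cost.** When $k$ is comparable to $m$, the optimal value of $\log Q$ lies between $\Omega(\log^2m)$ and $O(\log^7m)$. It is open whether a number of classes polynomial in $k$, $m$ and $\log n$ can be reached in quasi-polynomial time.
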